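# Optimal Regulation of Error Inequality When Demand Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms that buy training data group by group give less lucrative groups worse models. Elzayn and Fish studied two remedies: a cap on the ratio between groups' errors, and a cap on the errors themselves. We ask what the *best* remedy is for a regulator who knows what data costs, but not which groups are lucrative. Our answer is an explicit rule, the *harmonic floor*. Under monopoly or competition, it gives every group at least a $1/H$ fraction of the data it would receive in any allocation between the unregulated one and equal errors. For $k$ equally costly groups, $H=1+\frac12+\dots+\frac1k$. We determine $H$ for every cost vector and show that it is exactly optimal. Even for a single objective, such as mean error, no schedule of fines on competing firms beats it in symmetric equilibrium by more than a constant factor. The best-tuned ratio cap loses a factor polynomial in $k$.

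## 1 Introduction

Elzayn and Fish [3] showed that profit-maximizing data collection produces unequal error rates, and that competition can widen the gap. They then analyzed relative and absolute error constraints on a monopolist serving two groups. Other work examines balanced data production [1], fairness requirements on competing lenders [8], and equal-accuracy mandates in medicine [12]. Each of these papers evaluates interventions of a given form. To our knowledge, the best form has not been identified.

The question matters because a rule is written once and then applied to markets whose demand the regulator does not know. A strict rule can divert most of a budget to groups that barely use the product. A loose one leaves real minorities poorly served. We first give a rule that resolves this tension up to a harmonic factor, for all groups and a wide range of fairness objectives at once. We then prove matching lower bounds. For example, take $k$ equally costly groups, competing firms, and mean error in the realizable setting. The best ratio cap loses a factor $\Theta(\sqrt k)$, and the best possible rule loses $\Theta(\log k)$.

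Several ideas come from elsewhere. Choosing a permitted set for a better-informed agent is delegation [9], where Frankel [4] showed that ranking rules can be max-min optimal. Kumar and Kleinberg [11] and Goel and Meyerson [6] approximate many fairness objectives simultaneously, the latter within logarithmic factors. Their planner knows the instance and chooses the allocation; our regulator does neither. Harmonic weights exploit the fact, familiar from universal coding [2], that the $j$th largest share is at most $1/j$. Our proofs also use tight sets of polymatroids [5] and revealed-preference monotonicity [13].

## 2 Modeling Framework

We use the model of [3]. There are $k\ge2$ groups, $\mathcal G=\{1,\dots,k\}$. Guaranteeing excess error $\epsilon_g$ to group $g$ costs $\gamma_g/\epsilon_g^q$, where $q=1$ in the realizable setting and $q=2$ in the agnostic one. We call $x_g=\epsilon_g^{-q}$ the group's *data*, $b=\sum_g\gamma_gx_g$ the *budget*, and $x/b$ the *shape*. Groups are numbered so that $\gamma_1\le\dots\le\gamma_k$. We write $\gamma(T)=\sum_{g\in T}\gamma_g$ and $\Gamma_j=\gamma_1+\dots+\gamma_j$. Fixed costs are sunk. Like [3], we study interior outcomes: data are positive, and we omit the bound $\epsilon_g\le1$, which is slack in large markets.

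Group $g$ has size $\mu_g$. A monopolist earns revenue $\sum_g\mu_g(\alpha_g-\beta_g\epsilon_g)$. Under competition among $n\ge2$ firms, firm $i$ earns $\sum_g\mu_gs_{gi}$, where

$$s_{gi}=\frac{\epsilon_{gi}^{-\rho}}{\sum_j\epsilon_{gj}^{-\rho}}=\frac{x_{gi}^r}{\sum_jx_{gj}^r},\qquad r=\frac\rho q\in(0,1].$$

Under monopoly, set $m_g=\mu_g\beta_g$ and $p_0=1$. Under competition, set $m_g=\mu_g$ and $p_0=0$. We call the positive vector $m$ the *market* and write $|m|=\sum_gm_g$. The unregulated errors satisfy

$$\epsilon^U_g\propto(\gamma_g/m_g)^{1/(q+p_0)}$$

(see [3], or Lemmas 2 and 3 below).

The regulator knows $q$ and $\gamma$ but not $m$. Given $q$, the costs can be read off a firm's data bills and error guarantees. A *rule* is a nonempty, relatively closed set of permitted data vectors. It is *scale-free* if it constrains only the shape. The rules of [3] are the *ratio cap* $\epsilon_g/\epsilon_h\le1+\chi$ and the *absolute guarantee* $\epsilon_g\le\chi$.

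We use two benchmarks. First, an error profile $\epsilon^*$ is *intermediate* if it keeps the market's ranking of the groups and widens no gap:

$$\epsilon^U_g\le\epsilon^U_h\quad\Longrightarrow\quad1\le\frac{\epsilon^*_h}{\epsilon^*_g}\le\frac{\epsilon^U_h}{\epsilon^U_g}.$$

The unregulated profile and equal errors are intermediate. So is every rescaled truncation of $\epsilon^U$ from above and below, which is what the rules of [3] produce for a monopolist or identical firms.

Second, consider a planner who knows $m$ and minimizes

$$W_p(\epsilon)=\Big(\sum_g\frac{m_g}{|m|}\,\epsilon_g^p\Big)^{1/p}$$

with budget $b$. Here $W_1$ is mean error, and larger $p$ expresses more aversion to inequality. The optimum has $\epsilon_g\propto(\gamma_g/m_g)^{1/(q+p)}$, so it is intermediate when $p\ge p_0$. Let $W_p^*(b)$ be its value. The *loss* of an outcome is

$$\big(W_p(\epsilon)/W^*_p(b)\big)^q,$$

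the factor by which the planner could cut the budget and still do as well. Under monopoly, $b$ is the firm's spending. Under competition, it is a firm's unregulated spending.

We can now define the rule. For $T\subseteq\mathcal G$, let

$$F(T)=\sum_{g\in T}\frac{\gamma_g}{\gamma(\mathcal G)-\gamma(\{h\in T:h>g\})},\qquad H=F(\mathcal G)=\sum_{j=1}^k\frac{\gamma_j}{\Gamma_j}.$$

The **harmonic floor** requires a firm to spend at least a fraction $F(T)/H$ of its budget on each set $T$ of groups.

With equal costs, $H$ is the harmonic number $H_k$, and the rule says that *the $j$ best-served groups may receive at most $H_j/H_k$ of the data*. In general, $H_k\le H\le\min\{k,\ 1+\ln(\Gamma_k/\gamma_1)\}$. The rule is convex and scale-free, and Lemma 1 gives the other properties we need. All proofs are in the appendix.

**Lemma 1.** *(a) $F$ is supermodular. (b) For $g\notin T$, we have $F(T\cup\{g\})-F(T)\ge\gamma_g/\gamma(\mathcal G\setminus T)$. (c) The harmonic floor permits equal errors.*

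## 3 Monopoly

Under a scale-free rule, a monopolist can choose its shape before its budget.

**Lemma 2.** *Under a scale-free rule, the monopolist chooses a permitted shape minimizing $\sum_gm_gx_g^{-1/q}$. Its budget is at least its unregulated budget.*

**Theorem 1** (Monopoly Guarantee). *Let $\epsilon^R$ be the monopolist's errors under the harmonic floor. For every market, and every intermediate profile $\epsilon^*$ costing no more than the monopolist spends,*

$$\epsilon^R_g\le H^{1/q}\,\epsilon^*_g\qquad\text{for all }g.$$

*In particular, the loss is at most $H$ for every $p\ge1$.*

Each group may apply Theorem 1 to its own favorite benchmark. The majority can compare with no regulation, the least lucrative group with equal errors, and any other group with the intermediate profile that suits it best. With 100 equally costly groups in the agnostic setting, all of them are within a factor $2.3$.

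## 4 Competition

The same rule works under competition. In this section, firm $i$ has costs $\kappa_i\gamma_g$, so firms may differ in overall efficiency. We assume that the unregulated market has an interior equilibrium, as it does for identical firms. Appendix A.1 treats arbitrary costs.

**Lemma 3.** *Under a convex scale-free rule, the equilibrium is unique. Every firm's data vector is proportional to the permitted shape maximizing $\sum_gm_g\ln x_g$. Shares, budgets and profits equal their unregulated values. For identical firms, each budget is $r|m|(n-1)/n^2$.*

Related facts are known. Sun, Xu and Zhou [15] show that requiring uniform effort leaves spending unchanged in semi-symmetric Tullock contests. A logarithmic objective also arises in competition among content producers [10].

**Theorem 2** (Competitive Guarantee). *Under the harmonic floor, for every market, every firm $i$, and every intermediate profile $\epsilon^*$ that firm $i$ could buy with its budget,*

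$$\epsilon^R_{gi}\le H^{1/q}\,\epsilon^*_g\qquad\text{for all }g.$$

*In particular, the loss is at most $H$ for every $p>0$. Moreover, no firm's profit falls, and no firm's $W_q$ rises.*

In the realizable setting, then, this protection costs nothing in profits or in mean error. The regulator need not know $n$, $\rho$, or whether there is competition at all.

## 5 Limits of Regulation

We now ask whether another rule could do better. For the simultaneous guarantee, none can.

**Theorem 3** (Exact Optimality). *For every $\gamma$, either market structure, and every $\ell<H$, there is a market in which no profile satisfies $\epsilon_g\le\ell^{1/q}\epsilon^{(p)}_g$ for all $g$ and all $p>p_0$. Here $\epsilon^{(p)}$ is the planner's optimum at the same budget.*

Theorem 3 reflects disagreement among objectives. A regulator committed to one objective might hope for much more, since knowing $m$ would then give loss 1. The next theorem shows that ignorance of $m$ alone costs a factor of order $H$.

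Under competition, we allow any measurable *fine schedule* $\Phi:[0,\infty)^k\to[0,\infty]$, under which a firm choosing $x$ pays $\Phi(x)$. Every rule is a special case, whether or not it is convex or scale-free. Firms may randomize and may buy no data for a group. A group that every firm ignores splits evenly. We take $W_p^p$ in expectation and credit each group with the lowest error that any firm offers it.

**Theorem 4** (Price of Ignorance). *Fix a finite $p>p_0$. There is $c>0$, depending only on $p,q$ and, under competition, on $n,\rho$, such that the following hold for every $k$ and $\gamma$.*

*(a) For every fine schedule on $n$ identical firms, there are arbitrarily large markets in which every symmetric equilibrium with nonnegative expected profit has loss at least $cH$.*

*(b) For every scale-free rule on a monopolist, some market has loss at least $cH$.*

The reason is that the groups can be split into about $H$ bands of geometrically growing cost. For each band, there is a market in which a good rule must induce firms to fund it. Revealed preference then forces firms to fund *all* the bands in one further market, so each band can have been promised only about $1/H$ of the budget.

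The rules of [3] are far from this limit.

**Theorem 5** (Loss of Ratio Caps). *Take equal costs, a monopolist or identical firms, and a finite $p>p_0$. The worst-case loss of the best ratio cap is*

$$\Theta\big(k^{(p-p_0)/(p+q)}\big),$$

*with constants depending only on $p$ and $q$. The lower bound persists if any fixed absolute guarantee is added.*

Finally, the regulator does need information about costs.

**Proposition 1.** *For $k=2$ and finite $p>p_0$, every fixed convex scale-free rule has unbounded loss as $m$ and $\gamma$ vary.*

## 6 Discussion

With two groups, any convex scale-free rule is an interval of error ratios, so the form of regulation hardly arises as a question. With many groups it is decisive. A ratio cap constrains only the best-served and worst-served groups. The harmonic floor constrains every level in between, which reduces a polynomial loss to a logarithmic one.

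The floor protects each group's error level but does not force errors to be close. With equal costs, it permits ratios up to $k^{1/q}$. A regulator who values parity for its own sake has reason to prefer a cap.

Several questions remain open. We have not found the best constant in Theorem 4. That theorem also does not cover asymmetric equilibria under nonconvex rules, fines that depend on rivals' choices, or monopoly rules that are not scale-free. For arbitrary firm-specific costs, we prove only the weaker guarantees of Appendix A.1.

## A Appendix

### A.1 Competition with Arbitrary Costs

Let firm $i$ have arbitrary costs $\gamma_{gi}$ and obey the harmonic floor computed from them, with constant $H^{(i)}$. Regulation can now move market shares, but its harm to consumers remains bounded. Let $E_g=\sum_is_{gi}\epsilon_{gi}^q$. For $q=1$, this is the mean error that group $g$ experiences.

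**Theorem 6** (Price of Fairness). *For any interior unregulated equilibrium $U$ and interior regulated equilibrium $R$,*

$$E^R_g\le\frac n{n-1}\Big(\max_iH^{(i)}\Big)E^U_g\quad\text{for all }g,\qquad\sum_g\mu_gE^R_g\le\frac n{n-1}\sum_g\mu_gE^U_g.$$

### A.2 Deferred Proofs

Throughout, let

$$P=\frac pq,\qquad\theta=\frac1{1+P},\qquad\lambda=\frac{q+p_0}{q+p},\qquad y_g=\Big(\frac{m_g}{\gamma_g}\Big)^{q/(q+p_0)}.$$

Unregulated data are proportional to $y$. Hölder's inequality gives

$$\min_{\gamma\cdot x=b}\ \sum_gm_gx_g^{-P}=b^{-P}\Big(\sum_g(m_g\gamma_g^P)^\theta\Big)^{1/\theta},\tag{1}$$

attained at $x_g\propto y_g^\lambda$. If $x^*$ is the planner's shape, then $m_g\propto\gamma_g(x_g^*)^{1+P}$. The loss of a shape $x$ therefore satisfies

$$\mathrm{loss}^P=\sum_g\gamma_gx^*_g\,(x^*_g/x_g)^P.\tag{2}$$

*Proof of Lemma 1.* (a) The term of $g$ in $F(T)$ is the indicator of $g\in T$ times a positive, increasing, convex function of $\gamma(\{h\in T:h>g\})$. Both factors are nonnegative, nondecreasing and supermodular in $T$. Hence so is their product.

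(b) Remove the members of $T$ from $\mathcal G$ one at a time. Score each by its cost divided by the total cost present just before its removal. Removing them in decreasing order scores $F(T)$.

Suppose that two consecutive removals have costs $a$ and then $a'$, with total $u$ present beforehand. Together they score

$$\frac{a+a'}u+\frac{aa'}{u(u-a)},$$

which is largest when the costlier goes first. So decreasing order maximizes the score for every set. Removing $T$ in decreasing order and then $g$ proves (b).

(c) For nonempty $T\ne\mathcal G$, each denominator in $F(T)$ exceeds $\gamma(\mathcal G\setminus T)$. Thus $F(T)/\gamma(T)\le1/\gamma(\mathcal G\setminus T)$. By (b), adding a group to $T$ cannot lower $F(T)/\gamma(T)$. Hence $F(T)/H\le\gamma(T)/\gamma(\mathcal G)$, which is the share of $T$ under equal errors. □

*Proof of Lemma 2.* With shape $x$ and budget $b$, profit is a constant minus $b^{-1/q}V+b$, where $V=\sum_gm_gx_g^{-1/q}$. The firm minimizes $V$ and sets $b=(V/q)^{q/(q+1)}$. A rule can only raise the minimum of $V$. □

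*Proof of Lemma 3.* Rescale the data of any one group in the unregulated equilibrium. This gives $t_1,\dots,t_n>0$ whose shares $s_i$ satisfy

$$r|m|\,s_i(1-s_i)=\kappa_it_i.$$

When all $\kappa_i=1$, the values $t_i=r|m|(n-1)/n^2$ solve this system directly.

Let $\hat x$ maximize $\sum_gm_g\ln x_g$ among permitted shapes. First-order optimality and scaling give

$$\sum_g\frac{m_g}{|m|}\frac{x_g}{\hat x_g}\le\sum_g\gamma_gx_g\qquad\text{for every permitted }x,\tag{3}$$

with equality at multiples of $\hat x$. At the profile $x_i=t_i\hat x$, the gradient of firm $i$'s profit has entries $\kappa_i\big(m_g/(|m|\hat x_g)-\gamma_g\big)$. Profit is strictly concave in the firm's own data because $r\le1$. So (3) shows that this profile is an equilibrium. Its shares and budgets do not depend on the rule.

Strict concavity makes every equilibrium pure. For uniqueness we follow [7, 14]. Within one group, let $J$ be the Jacobian of $Z=(\partial s_i/\partial x_i)_i$. Since $\sum_is_i=1$,

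$$J+J^\top=\operatorname{diag}\big(\partial^2s_i/\partial x_i^2\big)-\sum_i\nabla^2_{-i}s_i,$$

where $\nabla^2_{-i}$ is the Hessian with row and column $i$ set to zero. The first matrix is negative definite. Each $s_i$ is convex in rivals' data, being a convex decreasing function of the concave quantity $\sum_{j\ne i}x_j^r$.

Thus $J+J^\top$ is negative definite, and $(Z(x)-Z(x'))\cdot(x-x')<0$ whenever $x\ne x'$. Adding the first-order inequalities of two equilibria shows that the $\mu$-weighted sum of these products over groups is nonnegative. The two equilibria therefore coincide. □

The next lemma is the main step in the upper bounds.

**Lemma 4.** *Let $x$ be a shape satisfying the harmonic floor. Let $R_1,\dots,R_k$ be numbers such that, whenever $R_h<R_l$, no small transfer of spending from $h$ to $l$ is permitted. Fix $g$ and let $S=\{h:R_h\ge R_g\}$. Then $x_h\ge1/(H\gamma(S))$ for every $h\in S$.*

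*Proof.* Call $T$ *tight* if $\sum_{h\in T}\gamma_hx_h=F(T)/H$. The empty set is tight. By Lemma 1(a), unions and intersections of tight sets are tight.

For each $h\notin S$ and $l\in S$, some tight set $T_{hl}$ contains $h$ but not $l$, since otherwise a small transfer would be permitted. Hence

$$T=\mathcal G\setminus S=\bigcup_{h\notin S}\ \bigcap_{l\in S}T_{hl}$$

is tight. For $h\in S$, subtract the equality for $T$ from the floor for $T\cup\{h\}$. Lemma 1(b) gives $\gamma_hx_h\ge\gamma_h/(H\gamma(S))$. □

*Proof of Theorems 1 and 2.* By Lemmas 2 and 3, the regulated shape $x$ optimizes an objective whose marginal improvement per unit spent on $g$ is proportional to $(y_g/x_g)^{1+p_0/q}$. So Lemma 4 applies with $R_g=y_g/x_g$.

Normalize the budget to 1. Let $x^*$ be the data of an intermediate profile with $\gamma\cdot x^*\le1$. Fix $g$, take $S$ as in Lemma 4, and let $h$ minimize $y_h$ over $S$. Since $x^*$ keeps the ranking, every member of $S$ has at least $x^*_h$ data. Hence

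$$x^*_h\le1/\gamma(S)\le Hx_h.$$

Since $x^*$ widens no gap, $y_g\ge y_h$, and $R_h\ge R_g$, we get

$$x^*_g\le x^*_h\,\frac{y_g}{y_h}\le Hx_h\,\frac{y_g}{y_h}\le Hx_g.$$

This is the error bound. Taking $x^*$ to be the planner's optimum bounds the loss.

Under competition, profits are unchanged by Lemma 3. By Lemma 1(c), we may put the all-ones vector into (3). This gives $\sum_g(m_g/|m|)/\hat x_g\le\gamma(\mathcal G)$. The unregulated shape $m_g/(|m|\gamma_g)$ attains equality, so $W_q$ does not rise. □

*Proof of Theorem 3.* Take budget 1 and choose $m$ so that $y_g=\exp(-N^g)$. For each $j$, choose $p$ so that $\lambda=N^{-j-1/2}$. As $N\to\infty$, $y_g^\lambda$ tends to 1 for $g\le j$ and to 0 for $g>j$. That planner's data for group $j$ thus tend to $1/\Gamma_j$.

A profile meeting all $k$ of these benchmarks within the stated factor costs at least $(H-o(1))/\ell$. This exceeds 1 for large $N$. □

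*Proof of Theorem 4.* **Bands.** Given $A>1$, let $B_1=\{1\}$. Let each later band be the shortest run of subsequent groups whose cost is at least $A$ times that of all earlier groups. Stop when no such run remains. This yields bands $B_1,\dots,B_L$ whose costs $c_j=\gamma(B_j)$ satisfy $c_{j+1}\ge Ac_j$.

The last member of a band contributes at most 1 to $H$. Since $\gamma_g/\Gamma_g\le\ln(\Gamma_g/\Gamma_{g-1})$, its other members together contribute at most $\ln(1+A)$. The same bound holds for the leftover groups. As $B_1$ is a singleton,

$$H\le L\,(1+\ln(1+A)).\tag{4}$$

Giving band $j$ *mass* $M$ means setting $m_g=M\gamma_g/c_j$ on $B_j$. The band then contributes $(Mc_j^P)^\theta$ to the inner sum in (1). Averages over $B_j$ use the weights $\gamma_g/c_j$. To make the markets below positive, add the same small $\delta>0$ to every coordinate of each. This changes no difference between markets and preserves the strict bounds on (1).

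**(a) A monotonicity inequality.** Let $\sigma,\sigma'$ be symmetric equilibrium strategies with nonnegative profit in markets $m,m'$. Their expected outlays $C,C'$, including fines, are finite. Let $u_g$ be the expected share in group $g$ of a firm playing $\sigma'$ against rivals playing $\sigma$. Let $v_g$ be the share with the roles reversed.

Give a firm the score $x_g^r/\xi$ if $x_g>0$, and $-\xi$ otherwise, where the $\xi$ are independent standard exponentials. Its share is the probability that its score is highest. Let $\Psi,\Psi'$ be the continuous distribution functions of the score under $\sigma,\sigma'$. Integration by parts and the AM–GM inequality give

$$\begin{aligned}u_g+v_g&=1+\int\big[\Psi^{n-1}-(n-1)\Psi\,(\Psi')^{n-2}\big]\,d\Psi'\\&\ge1-(n-2)\int(\Psi')^{n-1}\,d\Psi'=\frac2n.\end{aligned}$$

The two equilibrium conditions imply

$$\sum_gm_g(u_g-\tfrac1n)\le C'-C,\qquad\sum_gm'_g(v_g-\tfrac1n)\le C-C'.$$

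Adding them and using $u_g-\frac1n\ge-(v_g-\frac1n)$ yields

$$\sum_g(m_g-m'_g)(v_g-\tfrac1n)\ge0.\tag{5}$$

**The markets.** Let $\eta=1/(8n)$, and choose $A$ with $\eta A^P\ge2^{1+P}$. In market $m$, band $j$ has mass $\eta^j$. Market $m^j$ agrees with $m$ on earlier bands, halves band $j$, and gives later bands mass zero.

Suppose that each of these $L+1$ markets has a symmetric equilibrium with nonnegative profit and loss at most $\ell$. In each, the benchmark budget is at least $b_0=r\eta(n-1)/(2n^2)$.

**Band $j$ is funded in $m^j$.** The terms $(\eta^jc_j^P)^\theta$ at least double with $j$. So the value (1) for $m^j$ is less than $b_0^{-P}2^{1+P}\eta^jc_j^P$. Draw $g$ from $B_j$, and let $Y_1,\dots,Y_n$ be the firms' equilibrium data for $g$ in $m^j$. The loss bound gives

$$\mathbb E\big[(\max_iY_i)^{-P}\big]\le4\,(2\ell c_j/b_0)^P.$$

Set $\tau_j=(\eta^2/4)^{1/P}b_0/(2\ell c_j)$. By Markov's inequality, all $n$ firms fall below $\tau_j$ with probability at most $\eta^2$. Given $g$, the $Y_i$ are i.i.d. By Jensen's inequality, a fixed set of $n-1$ firms all fall below $\tau_j$ with probability at most $\eta^{2(n-1)/n}\le\eta$.

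**Band $j$ is funded in $m$.** Apply (5) with $m'=m^j$, using $v_g\le1$ on later bands. The average $\bar v$ of $v_g$ over $B_j$ satisfies

$$\bar v\ge\frac1n-\frac{2\eta}{1-\eta}\ge4\eta.$$

Let $X$ be a firm's equilibrium data for the random group $g$ in market $m$. If $X<\eta^{1/r}\tau_j$ and some rival has at least $\tau_j$, the firm's share is at most $\eta$. Hence

$$\bar v\le2\eta+\Pr[X\ge\eta^{1/r}\tau_j],$$

and this probability is at least $2\eta$. The firm's expected spending on $B_j$ is therefore

$$c_j\,\mathbb E[X]\ge\eta^{1+1/r}(\eta^2/4)^{1/P}\,b_0/\ell.$$

This holds for all $L$ bands in the same equilibrium. Expected spending is at most expected revenue, which is $|m|/n\le1$. Thus

$$\ell\ge L\,\eta^{1+1/r}(\eta^2/4)^{1/P}\,b_0,$$

and (4) proves the bound. Multiplying every market by a constant multiplies $b_0$ and the revenue bound by that constant, so the markets may be arbitrarily large.

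**(b)** Let $D=2^{1+P}$, and choose $A$ with $A^{(p-1)/q}\ge2D^2$. In market $m$, band $j$ has mass $M_j=D^jc_j^{-P}$. Market $m^j$ agrees with $m$ on earlier bands and multiplies the mass of band $j+d$ by $D^{-2d}/2$ for each $d\ge0$. Let $\epsilon,\epsilon^j$ be the errors of the shapes chosen in $m,m^j$, and suppose that all losses are at most $\ell$.

For $m^j$, the inner sum in (1) is less than $4\cdot2^j$. The planner's value at unit budget is thus less than $D^{j+2}$. It follows that the average of $(\epsilon^j_g)^p$ over $B_{j+d}$ is at most $2D^{d+2}(\ell c_{j+d})^P$. Since $p>1$, the average of $\epsilon^j_g$ there is at most $D^{d+3}(\ell c_{j+d})^{1/q}$.

By Lemma 2, $m\cdot\epsilon\le m\cdot\epsilon^j$ and $m^j\cdot\epsilon^j\le m^j\cdot\epsilon$. Hence $(m-m^j)\cdot\epsilon\le(m-m^j)\cdot\epsilon^j$. Writing $\bar\epsilon_j$ for the average of $\epsilon$ over $B_j$, we obtain

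$$\frac{M_j}2\,\bar\epsilon_j\le\sum_{d\ge0}M_{j+d}D^{d+3}(\ell c_{j+d})^{1/q}\le2D^3M_j(\ell c_j)^{1/q}.$$

The last step holds because the choice of $A$ makes each term at most half the preceding one.

By Jensen's inequality, the shape chosen in $m$ spends at least $c_j\bar\epsilon_j^{-q}\ge(4D^3)^{-q}/\ell$ on each band. Hence $\ell\ge L(4D^3)^{-q}$, and (4) finishes the proof. □

*Proof of Theorem 5.* Set $\gamma_g=1$, $K=(1+\chi)^q$ and $a=1+p_0/q$. The claimed exponent is $1-\lambda$. Let $x$ be the shape chosen under the cap $x_{\max}\le Kx_{\min}$, and let $\Lambda=\sum_gx_g(y_g/x_g)^a$.

A nonmaximal coordinate may be raised, and a nonminimal one lowered, followed by renormalizing. Optimality therefore gives

$$(y_g/x_g)^a\le\Lambda\ \text{ if }x_g<x_{\max},\qquad(y_g/x_g)^a\ge\Lambda\ \text{ if }x_g>x_{\min}.\tag{6}$$

**Lower bound.** Losses are at least 1, so we may assume that $k$ is large.

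If $K\ge k$, give $\lceil k^{1-\lambda}\rceil$ groups $y_g=k$, and the others $y_g=1$. The cap permits the unregulated shape, so each small group receives at most $k^{\lambda-2}$. The planner gives each at least $1/(3k)$, and at least $1/6$ in total.

If $K<k$, let $y_1=k$. Give $\lceil k^\lambda\rceil$ middle groups $y_g=1$, and make the remaining $y_g$ sufficiently small. Then $\Lambda\ge x_1^{1-a}k^a\ge k^a$. A middle group has $x_g\le1/k$, either because it is minimal or by (6). The planner gives each at least $1/(3k^\lambda)$, and at least $1/3$ in total.

In both cases, (2) gives loss at least $6^{-1/P}k^{1-\lambda}/3$. Scaling up $m$ preserves the shape and makes any fixed absolute guarantee slack.

**Upper bound.** Take $K=k$, and rescale $y$ so that $\Lambda=1$. We claim that $y_g\le2x_g$ for all $g$, and that the groups with $y_g\ge x_g$ receive at least half the budget. If the cap is slack, then $x=y$ and both claims hold.

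Otherwise, by (6), the groups with $y_g<x_g$ are minimal. Together they receive at most $kx_{\min}=x_{\max}$, hence at most half the budget. In the identity

$$\sum_gx_g\big[(y_g/x_g)^a-1\big]=0,$$

the negative terms thus total at least $-x_{\max}$. So $y_g\le2x_g$ for maximal groups, and (6) covers the rest.

It follows that $\sum_hy_h^\lambda\ge x_{\max}^{\lambda-1}/2$. Therefore

$$x^*_g\le2(2x_g)^\lambda x_{\max}^{1-\lambda}\le4k^{1-\lambda}x_g,$$

and (2) bounds the loss by $4k^{1-\lambda}$. □

*Proof of Proposition 1.* The rule is a set of permitted ratios $t=x_2/x_1$. Let $\gamma_1=1$.

If all permitted ratios are at least $t_0>0$, let $m_2\to0$. Then $x_1^*\to1$, while $x_1\le1/(1+\gamma_2t_0)$. By (2), the loss is unbounded as $\gamma_2$ grows.

Otherwise, take a small permitted $t$, and set $y=(1,t)$ and $\gamma_2=t^{-\lambda}$. The unregulated shape is permitted, so $x_2\le t$. The planner has $x^*_2=t^\lambda/2$, which uses half the budget. By (2), the loss is at least $2^{-1-1/P}t^{\lambda-1}$, which is unbounded as $t\to0$. □

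*Proof of Theorem 6.* Let $z_{gi}=s_{gi}(1-s_{gi})/x_{gi}$ and $z_g=\sum_iz_{gi}$. Firm $i$'s marginal revenue in group $g$ is $r\mu_gz_{gi}$.

Across firms, $s_{gi}/x_{gi}\propto x_{gi}^{r-1}$ and $1-s_{gi}$ are both nonincreasing in $x_{gi}$. Also $\sum_i(1-s_{gi})=n-1$. Chebyshev's sum inequality therefore gives

$$z_g\le E_g\le\frac n{n-1}\,z_g.\tag{7}$$

Without regulation, the first-order conditions read $r\mu_gz^U_{gi}=\gamma_{gi}$.

Under regulation, fix firm $i$ and let $R_g=r\mu_gz^R_{gi}/\gamma_{gi}=z^R_{gi}/z^U_{gi}$. The firm may rescale its data, so the spending-weighted average of $R_g$ is 1. By Lemma 4, the groups maximizing $R_g$ receive at least $1/H^{(i)}$ of its budget. Hence $R_g\le H^{(i)}$ for all $g$. Summing over firms and using (7) proves the first bound.

The rule is a convex cone containing the all-ones vector, so the firm may also add the same amount of data to every group. Since this is not profitable,

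$$\sum_gr\mu_gz^R_{gi}\le\sum_g\gamma_{gi}=\sum_gr\mu_gz^U_{gi}.$$

Summing over firms and using (7) proves the second bound. □
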